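# A RANDOMIZED HYBRID SEED METHOD WITH A PSEUDOSPECTRAL RESIDUAL BOUND FOR EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid seed method MHGMRES for linear systems with $s$ right-hand sides. The bounds of Simoncini and Gallopoulos contain the distance of each residual from the seed subspace and the norm of the Richardson polynomial, and neither is known in advance to be small. We keep their projection phase and take the polynomial from one further $m$-step Arnoldi run, started from a complex Gaussian combination of the residuals. In exact arithmetic, for every nonsingular matrix and all right-hand sides, their projection bound is then multiplied by a factor that never exceeds one and has expectation at most $60(m+1)^2\sqrt{s}\,C_\epsilon^2\delta_{m,\epsilon}$. Here $C_\epsilon\delta_{m,\epsilon}$ is the usual pseudospectral bound for GMRES. The proof shows that the Hessenberg matrix of the random run, together with its pseudospectrum, controls the action of every polynomial of degree at most $m$ on all the residuals. An example shows that the GMRES polynomial itself can have exponentially large norm, even for a Gaussian seed and a well-conditioned matrix with positive definite symmetric part.

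**Key words.** nonsymmetric systems, multiple right-hand sides, seed method, GMRES, Richardson, pseudospectrum, randomized algorithm

**AMS subject classifications.** 65F10, 15A60, 68W20

## 1. Introduction.

Let $A$ be a nonsingular, possibly nonnormal matrix of order $n$, and suppose that

$$AX=B,\qquad B=[b_1,\ldots,b_s], \tag{1}$$

must be solved with storage for only one Krylov basis. A seed method builds this basis from one vector and uses it for all $s$ systems. The method MHGMRES of Simoncini and Gallopoulos [14] does so in two phases. The GMRES phase minimizes each residual $r_j$ over corrections from $K_m(A,v_1)$, where $v_1$ is the normalized seed. The Richardson phase then applies the GMRES polynomial $p$ of the seed to the resulting residuals $\tilde r_j$.

Let $P_{m+1}$ be the orthogonal projector onto $K_{m+1}(A,v_1)$, and write $P_{m+1}r_j=\sum_{k=0}^m\alpha_{j,k}A^kv_1$. The main result of [14], its Theorem 3.2, is

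$$\|\tilde r_j\|\le\|(I-P_{m+1})r_j\|+|\alpha_{j,0}|\,C_\epsilon\delta_{m,\epsilon},\qquad C_\epsilon=\frac{L_\epsilon}{2\pi\epsilon}. \tag{2}$$

Here $L_\epsilon$ is the boundary length of the pseudospectrum $\Lambda_\epsilon=\{z:\|(zI-A)^{-1}\|\ge1/\epsilon\}$, and $\delta_{m,\epsilon}$ is the smallest maximum modulus on $\Lambda_\epsilon$ of a polynomial of degree at most $m$ with value one at the origin. Corollary 3.3 of [14] bounds the residual $r_j^+$ at the end of the iteration by $\|p(A)\|$ times the right side of (2).

These bounds do not guarantee progress on a nonseed system. For unrelated right-hand sides, the first term in (2) can be all of $\|r_j\|$, and the GMRES phase cannot reduce it (Lemma 3.1). That task falls to the Richardson phase, but the GMRES polynomial can have a very large norm even when the seed is random (Proposition 5.1). The later bounds known to us for reusing a seed polynomial require a basis of eigenvectors [5], [6].

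In this paper we change the Richardson polynomial and obtain an a priori reduction of both terms in (2). The GMRES phase is left as it is. The new polynomial comes from $m$ Arnoldi steps on one complex Gaussian combination of the residuals, and an update that increases a residual is discarded. Theorem 3.5 states that, for all $j$ simultaneously,

$$\|r_j^+\|\le\Theta\Big[\|(I-P_{m+1})r_j\|^2+|\alpha_{j,0}|^2C_\epsilon^2\delta_{m,\epsilon}^2\Big]^{1/2}, \tag{3}$$

where

$$0\le\Theta\le1,\qquad \mathbb E\,\Theta\le60(m+1)^2\sqrt s\;C_\epsilon^2\,\delta_{m,\epsilon}. \tag{4}$$

Thus (3) is never weaker than (2). If $\Lambda_\epsilon$ neither contains nor surrounds the origin, the bound in (4) decays geometrically in $m$, at the same asymptotic rate as the pseudospectral bound for the seed. We assume neither diagonalizability nor any relation among the right-hand sides.

The main step is Theorem 3.4, which concerns the Arnoldi process alone. For a complex Gaussian seed, it bounds the action of any polynomial of degree at most $m$ by two computable quantities: its action on the seed, and its maximum modulus on the pseudospectrum of the rectangular Hessenberg matrix. The expected constant is $O(m^2C_\epsilon)$, and its dependence on $C_\epsilon$ is best possible.

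All results are in exact arithmetic. The level $\epsilon$ is an input to the method, although it can be selected automatically from a prescribed range at a small cost. The expectation bound in (4) is informative only once its right side is below one.

Section 2 discusses earlier work. Section 3 gives the algorithm and the error estimates, and §4 considers cost. Two examples appear in §5 and conclusions in §6.

## 2. Some existing methods and bounds.

We review three ways of sharing work among the systems in (1), with attention to what is guaranteed for the nonseed residuals.

**2.1. Seed projection.** Bound (2) extends a result of Saad [13] for symmetric matrices by means of Trefethen's pseudospectral estimate [18]. Chan and Wan [1] analyzed seed conjugate gradients for symmetric positive definite matrices, including the effect of closely related right-hand sides. Soodhalter [16] used a splitting like (2) for shifted systems. The component outside the seed subspace remains in that bound as well.

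**2.2. Reuse of the seed polynomial.** The Richardson phase of MHGMRES comes from the hybrid method of Nachtigal, Reichel, and Trefethen [11]. GMRES polynomials of random vectors are also used as preconditioners, with added roots for stability [9].

The closest theorem we know is due to Embree, Henningsen, Jackson, and Morgan [5, Thm. 2]. If $A$ is diagonalizable with eigenvector matrix $Z$, $b$ is a unit vector, and $p(z)=1-z\varphi(z)$, then

$$\frac{\|A^{-1}-\varphi(A)\|}{\|A^{-1}\|}\le\frac{\|Z\|\,\|Z^{-1}\|^2}{\min_k|(Z^{-1}b)_k|}\,\|p(A)b\|.$$

Herre, Morgan, Saparamadu, and Williams [6] give related bounds for symmetric matrices in terms of ratios of eigencomponents. Our estimates involve no eigenvectors and apply to defective matrices.

**2.3. Other methods.** Global GMRES [7] finds the best common polynomial in the Frobenius norm, but it orthogonalizes vectors of length $ns$. A polynomial can also be fitted on a contour around the spectrum, when such a contour is available [20].

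Toh and Trefethen [17] showed that the pseudospectra of the rectangular Arnoldi matrix lie inside those of $A$, and Embree [4] used Arnoldi pseudospectra to estimate GMRES convergence. A polynomial that is small on such an inner approximation need not be small on $\Lambda_\epsilon$. The approximation may even be empty. Theorem 3.4 shows that it nevertheless gives a rigorous upper bound when combined with the residual of a random seed.

## 3. PS-MHGMRES: A hybrid algorithm with a pseudospectral polynomial.

GMRES chooses its polynomial to be small on the seed. The method below asks, in addition, that the polynomial be small on the part of the pseudospectrum that the Arnoldi process has detected.

**3.1. Description of the algorithm.** We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_m$ for the complex polynomials of degree at most $m$. The supremum of $|p|$ on a set $S$ is $\|p\|_S$, taken to be zero if $S$ is empty. Unless stated otherwise, a Gaussian vector has independent complex entries with density $\pi^{-1}e^{-|z|^2}$.

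Let $W\ne0$ be a matrix with $n$ rows, let $g$ be Gaussian, and put $u=Wg/\|Wg\|$. Let $\mu_W$ be the monic polynomial of least degree with $\mu_W(A)W=0$. Each of its finitely many proper monic divisors annihilates $Wg$ only for $g$ in a proper subspace. Hence $\mu_W$ is almost surely the minimal polynomial of $u$.

If $\deg\mu_W\le m$, the Arnoldi process terminates and finds $\mu_W$. We then set $p_\epsilon=\mu_W/\mu_W(0)$, so that $p_\epsilon(A)W=0$. Otherwise it produces $AU_m=U_{m+1}H$, where $U_k$ is an orthonormal basis of $K_k(A,u)$ and $H$ is $(m+1)\times m$. With $\bar I$ the identity matrix of that shape, define

$$\sigma(z)=\sigma_{\min}(H-z\bar I)=\sigma_{\min}\big((A-zI)U_m\big),\qquad \Sigma_\epsilon=\{z:\sigma(z)\le\epsilon\}\subseteq\Lambda_\epsilon,$$

and

$$N_\epsilon(p)=\|p(A)u\|+\|p\|_{\Sigma_\epsilon},\qquad p\in\Pi_m. \tag{5}$$

Since $\|p(A)u\|=\|p([H,0])e_1\|$, this norm depends only on $H$ and $\epsilon$. We let $p_\epsilon$ minimize $N_\epsilon$ subject to $p(0)=1$. The minimizer is unique, because the first term of (5) is strictly convex on this affine set.

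TABLE 1. *One iteration of* PS-MHGMRES.

1. Run the GMRES phase of MHGMRES: for each $j$, find $z_j\in K_m(A,v_1)$ minimizing $\|P_{m+1}r_j-Az_j\|$, and set $\tilde x_j=x_j+z_j$, $\tilde r_j=r_j-Az_j$.
2. Let the columns of $W$ be the nonzero $\tilde r_j$, scaled to unit length. Stop if there are none.
3. Draw a new Gaussian vector $g$ and set $u=Wg/\|Wg\|$.
4. Run $m$ Arnoldi steps from $u$.
5. Compute $p_\epsilon$.
6. Apply Richardson steps with the zeros of $p_\epsilon$ to each $\tilde x_j$, obtaining $x_j^+$ and $r_j^+=p_\epsilon(A)\tilde r_j$.
7. If $\|r_j^+\|>\|\tilde r_j\|$, reset $x_j^+=\tilde x_j$ and $r_j^+=\tilde r_j$.

For real data, only lines 3–5 need complex arithmetic. Replacing the coefficients of $p_\epsilon$ by their real parts replaces $p_\epsilon(A)W$ by its real part, so the residual bounds below are preserved.

**3.2. Error estimates for PS-MHGMRES.** Fix $m\ge1$ and $\epsilon>0$. Call a bounded open set $\Omega$ *admissible* if $\Lambda_\epsilon\subseteq\overline\Omega$ and its positively oriented boundary $\Gamma$ consists of finitely many piecewise smooth closed curves on which $\|(zI-A)^{-1}\|\le1/\epsilon$. Fix such a set, let $L_\epsilon$ be the length of $\Gamma$, and put

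$$C_\epsilon=\frac{L_\epsilon}{2\pi\epsilon},\qquad \delta_{m,\epsilon}=\min_{q\in\Pi_m,\ q(0)=1}\|q\|_{\overline\Omega}.$$

The choice $\overline\Omega=\Lambda_\epsilon$ gives the quantities in (2). Cauchy's integral formula and the isoperimetric inequality give

$$\|q(A)\|\le C_\epsilon\|q\|_{\overline\Omega},\qquad C_\epsilon\ge1,\qquad \operatorname{area}(\Omega)\le\pi\epsilon^2C_\epsilon^2. \tag{6}$$

We begin with an exact form of (2), which is implicit in its proof in [14].

LEMMA 3.1. *Let $\rho_m$ be the norm of the $m$th GMRES residual of $v_1$. Then $\rho_m\le C_\epsilon\delta_{m,\epsilon}$ and*

$$\|\tilde r_j\|^2=\|(I-P_{m+1})r_j\|^2+|\alpha_{j,0}|^2\rho_m^2\le\|r_j\|^2.$$

*Proof.* Let $Q$ be the orthogonal projector onto $AK_m(A,v_1)\subseteq K_{m+1}(A,v_1)$. Then

$$\tilde r_j=(I-Q)r_j=(I-P_{m+1})r_j+\alpha_{j,0}(I-Q)v_1,$$

and the last two vectors are orthogonal. The bound for $\rho_m=\|(I-Q)v_1\|$ follows from (6). □

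Write $da$ for area measure and $\bar\partial=\partial/\partial\bar z$. We use Green's formula for Lipschitz functions and the Cauchy–Pompeiu formula for smooth ones:

$$\frac1{2\pi i}\int_\Gamma\varphi\,dz=\frac1\pi\int_\Omega\bar\partial\varphi\,da, \tag{7}$$

$$\varphi(z)=\frac1{2\pi i}\int_\Gamma\frac{\varphi(\xi)}{\xi-z}\,d\xi-\frac1\pi\int_\Omega\frac{\bar\partial\varphi(\xi)}{\xi-z}\,da(\xi),\qquad z\in\Omega. \tag{8}$$

For a vector-valued polynomial $\omega$ in one complex variable define, away from its zeros,

$$\lambda_\omega=\frac{\omega^*\omega'}{\|\omega\|^2},\qquad \omega^\#=\frac{\|\omega'-\lambda_\omega\omega\|}{\|\omega\|}.$$

The next lemma collects classical facts. The argument for (c) is the one Wegert and Trefethen [19] used for Spijker's lemma.

LEMMA 3.2. *Let $\omega\ne0$ have degree $d$. Then*

(a) $\int_{\mathbb C}(\omega^\#)^2\,da\le\pi d$;

(b) $\lambda_\omega(z)=\int(z-\xi)^{-1}d\nu(\xi)$ *for a positive measure $\nu$ of mass $d$*;

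(c) $\int_{\mathbb C}\omega^\#(z)\,|z-\xi|^{-1}da(z)\le\sqrt2\,\pi^2d$ *for every $\xi\in\mathbb C$.*

*Proof.* Removing a scalar factor $z-\xi_0$ from $\omega$ leaves $\omega^\#$ unchanged, lowers $d$ by one, and subtracts $(z-\xi_0)^{-1}$ from $\lambda_\omega$. We may therefore assume that $\omega$ has no zeros. Direct calculation gives $\bar\partial\lambda_\omega=(\omega^\#)^2$, and $\lambda_\omega=d/z+O(|z|^{-2})$ at infinity. Formulas (7) and (8) on expanding disks prove (a) and (b), with $d\nu=\pi^{-1}(\omega^\#)^2da$.

For (c), let $z$ traverse a straight line at unit speed. The matrix $\omega\omega^*/\|\omega\|^2$ moves with speed $\sqrt2\,\omega^\#$ on the Frobenius unit sphere of Hermitian matrices. By Crofton's formula, the length of its path is $\pi$ times the mean number of its intersections with a uniformly random hyperplane through the origin. These intersections are the zeros of a real polynomial $\omega^*M\omega$ of degree at most $2d$, where $M$ is the normal to the hyperplane. So the integral of $\omega^\#$ over any line is at most $\sqrt2\,\pi d$. Polar coordinates about $\xi$ give (c). □

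We apply the lemma to exterior products. Suppose that $M_0$ has orthonormal columns and $\omega(\zeta)$ is the exterior product of the columns of $M_0+\zeta M_1$. Expanding in an orthonormal basis that begins with the columns of $M_0$ gives

$$\lambda_\omega(0)=\operatorname{tr}(M_0^*M_1),\qquad \omega^\#(0)=\|(I-M_0M_0^*)M_1\|_F. \tag{9}$$

A constant change of basis among the columns only rescales $\omega$, and so changes neither $\lambda_\omega$ nor $\omega^\#$.

The following lemma limits how fast a Krylov subspace changes with its random starting vector. Its proof is a complex, vector-valued form of a rotation argument of Kane [8, Lemma 9].

LEMMA 3.3. *Let $\|W\|_F=1$, and let $S$ be a fixed matrix such that $\phi\mapsto S\phi(A)u$ is almost surely injective on $\Pi_{d-1}$. Choose a basis $\phi_1,\ldots,\phi_d$ of $\Pi_{d-1}$ for which the vectors $y_k=S\phi_k(A)u$ are orthonormal, and let $Q$ be the orthogonal projector onto their span. Define the row vector $\tau$ and the number $\beta\ge0$ by*

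$$\tau=\sum_{k=1}^dy_k^*S\phi_k(A)W,\qquad \beta^2=\sum_{k=1}^d\|(I-Q)S\phi_k(A)W\|_F^2.$$

*These do not depend on the choice of basis. They satisfy $\mathbb E\beta^2\le2d$, $\mathbb E\|\tau\|\le\sqrt{2\pi}\,d$, and*

$$\|(I-Q)S\phi(A)W\|_F\le\beta\,\|S\phi(A)u\|\qquad\text{for all }\phi\in\Pi_{d-1}. \tag{10}$$

*Proof.* Two such bases differ by a unitary matrix, which preserves $\tau$ and $\beta$. Expanding $\phi$ in the basis and applying the Cauchy–Schwarz inequality proves (10).

Let $\Phi(g)=SWg\wedge SAWg\wedge\cdots\wedge SA^{d-1}Wg$. This is a homogeneous polynomial of degree $d$ in $g$. Let $h$ be an independent copy of $g$. Then $\omega(\zeta)=\Phi(g+\zeta h)$ almost surely has degree $d$. Put $a(g,h)=|\lambda_\omega(0)|$ and $b(g,h)=\omega^\#(0)$. By (9),

$$\|Wg\|\,a=|\tau h|,\qquad \|Wg\|^2b^2=\sum_k\|(I-Q)S\phi_k(A)Wh\|^2.$$

Averaging first over $h$ gives

$$\mathbb E\big[\|Wg\|\,a\big]=\tfrac{\sqrt\pi}{2}\,\mathbb E\|\tau\|,\qquad \mathbb E\big[\|Wg\|^2b^2\big]=\mathbb E\beta^2. \tag{11}$$

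For $\zeta\in\mathbb C$ set $c=(1+|\zeta|^2)^{1/2}$, $g_\zeta=(g+\zeta h)/c$, and $h_\zeta=(h-\bar\zeta g)/c$. The pair $(g_\zeta,h_\zeta)$ has the same distribution as $(g,h)$, and $h_\zeta=ch-\bar\zeta g_\zeta$. By homogeneity, $\Phi(g_\zeta)=c^{-d}\omega(\zeta)$, and the derivative of $\Phi$ at $g_\zeta$ along $h_\zeta$ is $c^{-d}\big(c^2\omega'(\zeta)-d\bar\zeta\omega(\zeta)\big)$. Using Lemma 3.2(b), we find

$$b(g_\zeta,h_\zeta)=c^2\omega^\#(\zeta),\qquad a(g_\zeta,h_\zeta)=|c^2\lambda_\omega(\zeta)-d\bar\zeta|\le\int\left|\frac{1+\bar\xi\zeta}{\zeta-\xi}\right|d\nu(\xi).$$

Now average over $\zeta$ with density $1/(\pi c^4)$, the uniform distribution on the Riemann sphere. By Lemma 3.2(a), the mean of $b(g_\zeta,h_\zeta)^2$ is at most $d$. The map $\zeta\mapsto(1+\bar\xi\zeta)/(\zeta-\xi)$ is a rotation of the sphere, and the mean of $|\zeta|$ is $\pi/2$. So the mean of $a(g_\zeta,h_\zeta)$ is at most $\pi d/2$.

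Finally, $\|Wg_\zeta\|^2\le\|Wg\|^2+\|Wh\|^2$, and the right side has expectation $2$ and does not depend on $\zeta$. The two expectations in (11) are therefore at most $\pi d/\sqrt2$ and $2d$. □

THEOREM 3.4. *Suppose that no nonzero $p\in\Pi_m$ satisfies $p(A)W=0$. Let $u=Wg/\|Wg\|$ with $g$ complex Gaussian, and let $\gamma_\epsilon$ be the smallest number such that*

$$\|p(A)W\|_F\le\gamma_\epsilon\big(\|p(A)u\|+\|p\|_{\Sigma_\epsilon}\big)\qquad\text{for all }p\in\Pi_m. \tag{12}$$

*Then, for every admissible $\Omega$,*

$$\mathbb E\,\gamma_\epsilon\le30(m+1)^2C_\epsilon\|W\|_F.$$

The proof starts from the observation that $p(A)W$ would vanish if $(A-zI)\Psi(z)=p(A)W$ had a solution analytic on $\overline\Omega$. We construct an approximate solution that is nearly analytic. Where $p$ is small we use a divided difference. Where $p$ is large we are outside $\Sigma_\epsilon$, and a least squares solution from the seed subspace is well conditioned. The use of $\bar\partial$ estimates in operator theory is familiar from the work of Dyn'kin [3] and Putinar [12].

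*Proof.* Scale $W$ so that $\|W\|_F=1$. Almost surely $\dim K_{m+1}(A,u)=m+1$, and then $T(z)=(A-zI)U_m$ has full column rank for every $z$. Put

$$G=T^*T,\qquad T^+=G^{-1}T^*,\qquad Q=TT^+,\qquad \kappa=\|(I-Q)U_mG^{-1/2}\|_F,$$

all regarded as functions of $z$. Since $\bar\partial T=0$ and $\bar\partial T^*=-U_m^*$,

$$\bar\partial T^+=-G^{-1}U_m^*(I-Q). \tag{13}$$

By (9), $\kappa=\omega^\#$ for the exterior product $\omega$ of the columns of $T$, which has degree $m$. Lemma 3.2 gives

$$\int_{\mathbb C}\kappa^2da\le\pi m,\qquad \int_{\mathbb C}\frac{\kappa(z)}{|z-\xi|}\,da(z)\le\sqrt2\,\pi^2m. \tag{14}$$

We use Lemma 3.3 with three choices of $(d,S)$:

- $(m+1,I)$ gives $\beta_0$ and $\tau_0$;
- $(m,A-zI)$ gives $\beta_1(z)$ and $\tau_1(z)$, with projector $Q(z)$;
- $(m,S_z)$, where $S_z=\begin{bmatrix}A-zI\\ \epsilon I\end{bmatrix}$, gives $\beta_2(z)$.

Set $f(z)=\tau_0-\tau_1(z)$. For each fixed $z$,

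$$\mathbb E\beta_k^2\le2(m+1)\quad(k=0,1,2),\qquad \mathbb E\|f(z)\|\le2\sqrt{2\pi}\,(m+1). \tag{15}$$

For a nonnegative function $\psi$, abbreviate

$$\langle\psi\rangle=\frac1{2\pi\epsilon}\int_\Gamma\psi\,|dz|,\qquad [\psi]=\Big(\frac1{\pi\epsilon^2}\int_\Omega\psi^2da\Big)^{1/2}.$$

Now fix $g$ and any $p\in\Pi_m$ with $N_\epsilon(p)=1$, and write $Z=p(A)W$. We bound $\|Z\|_F$ by a quantity that does not depend on $p$.

*Step 1: the least squares solution.* Let $Y(z)=U_mT^+Z$. Its residual is $E(z)=Z-(A-zI)Y=(I-Q)Z$.

For fixed $z$, let $\phi_1,\ldots,\phi_m$ be the basis used for $\tau_1(z)$. Choose $\phi_0\in\Pi_m$ so that $y_0=\phi_0(A)u$ is a unit vector orthogonal to the range of $T(z)$. Together with the polynomials $(\,\cdot-z)\phi_k$, it forms a basis that can be used for $\tau_0$. Hence $f(z)=y_0^*\phi_0(A)W$. The orthogonal projector onto $K_{m+1}(A,u)$ is $Q+y_0y_0^*$, so (10) gives

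$$\|(I-Q)\phi_0(A)W\|_F\le\beta_0+\|f(z)\|.$$

Write $p=c_0\phi_0+(\,\cdot-z)\phi$ with $\phi\in\Pi_{m-1}$. Then $|c_0|^2+\|(A-zI)\phi(A)u\|^2=\|p(A)u\|^2\le1$. A second use of (10) shows that

$$\|E(z)\|_F\le\beta_0+\beta_1(z)+\|f(z)\|. \tag{16}$$

If $|p(z)|>1$, then $z\notin\Sigma_\epsilon$, and so $\|T^+\|=\|G^{-1/2}\|<1/\epsilon$. By (13),

$$\|\bar\partial Y\|_F\le\epsilon^{-1}\kappa\,\|E\|_F\qquad\text{where }|p|>1. \tag{17}$$

*Step 2: the divided difference.* Let $p_z(\xi)=(p(\xi)-p(z))/(\xi-z)$ and $F(z)=p_z(A)W$. The matrix $F$ is a polynomial in $z$, and

$$(A-zI)F(z)=Z-p(z)W. \tag{18}$$

Suppose that $1<|p(z)|<2$. Then $\|(A-zI)p_z(A)u\|\le3$. Since $p_z(A)u\in K_m(A,u)$ and $\sigma(z)>\epsilon$, also $\epsilon\|p_z(A)u\|\le3$. Thus $\|S_zp_z(A)u\|\le3\sqrt2$. By (10) we can write $F=U_mY_1+D$ with $\|S_zD\|_F\le3\sqrt2\,\beta_2$. Consequently

$$\epsilon\|D\|_F+\|(A-zI)D\|_F\le6\beta_2.$$

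Substituting (18) into the definition of $Y$ gives

$$F-Y=D-U_mT^+\big((A-zI)D+p(z)W\big).$$

Therefore

$$\|F-Y\|_F\le\epsilon^{-1}(2+6\beta_2)\qquad\text{where }1<|p|<2. \tag{19}$$

*Step 3: joining the two solutions.* Let $\chi=1$ where $|p|\le1$, $\chi=2-|p|$ where $1<|p|<2$, and $\chi=0$ elsewhere. This function is Lipschitz, and $\chi|p|\le1$. Since a nonconstant $p$ takes each value at most $m$ times,

$$\int_{\mathbb C}|\bar\partial\chi|^2da=\frac14\int_{1<|p|<2}|p'|^2da\le\frac{3\pi m}{4}\le\pi m. \tag{20}$$

Set $\Psi=\chi F+(1-\chi)Y$. Then

$$Z-(A-zI)\Psi=\chi pW+(1-\chi)E,$$

and, almost everywhere,

$$\bar\partial\Psi=(\bar\partial\chi)(F-Y)+(1-\chi)\bar\partial Y.$$

Multiply the first identity by $(zI-A)^{-1}$ and integrate over $\Gamma$. The spectrum of $A$ lies in $\Omega$, so (7) yields

$$Z=\frac1{2\pi i}\int_\Gamma(zI-A)^{-1}\big(\chi pW+(1-\chi)E\big)\,dz-\frac1\pi\int_\Omega\bar\partial\Psi\,da.$$

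Insert (16), (17), and (19), and apply the Cauchy–Schwarz inequality with (14) and (20). The resulting bound for $\|Z\|_F$ does not involve $p$. Hence

$$\gamma_\epsilon\le\big\langle1+\beta_0+\beta_1+\|f\|\big\rangle+\sqrt m\,\big([2+6\beta_2]+[\beta_0+\beta_1]\big)+\frac1{\pi\epsilon}\int_\Omega\kappa\|f\|\,da. \tag{21}$$

*Step 4: the last integral.* We have only a first moment for $f$, so this term needs a separate argument. Write $U_m=[\pi_1(A)u,\ldots,\pi_m(A)u]$ with $\pi_k\in\Pi_{m-1}$. For the $l$th column $w_l$ of $W$, let $\Xi_l=[\pi_1(A)w_l,\ldots,\pi_m(A)w_l]$. Using the basis $[\pi_1,\ldots,\pi_m]G^{-1/2}$ in Lemma 3.3, we have

$$(\tau_1)_l=\operatorname{tr}\big(T^+(A-zI)\Xi_l\big),\qquad \beta_1^2=\sum_l\|(I-Q)(A-zI)\Xi_lG^{-1/2}\|_F^2.$$

Thus $f$ is smooth, and by (13),

$$\bar\partial f_l=\operatorname{tr}\Big(\big((I-Q)U_mG^{-1/2}\big)^*\,(I-Q)(A-zI)\Xi_lG^{-1/2}\Big).$$

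It follows that $\|\bar\partial f\|\le\kappa\beta_1$. Formula (8) now gives, for $z\in\Omega$,

$$\|f(z)\|\le\frac1{2\pi}\int_\Gamma\frac{\|f(\xi)\|}{|\xi-z|}\,|d\xi|+\frac1\pi\int_\Omega\frac{\kappa(\xi)\beta_1(\xi)}{|\xi-z|}\,da(\xi).$$

Multiply by $\kappa(z)$, integrate first in $z$, and use both parts of (14):

$$\frac1{\pi\epsilon}\int_\Omega\kappa\|f\|\,da\le\sqrt2\,\pi m\Big(\big\langle\|f\|\big\rangle+\sqrt m\,[\beta_1]\Big). \tag{22}$$

*Step 5: expectations.* The sets $\Omega$ and $\Gamma$ are not random. Tonelli's theorem, Jensen's inequality, and the area bound in (6) imply

$$\mathbb E\langle\psi\rangle\le C_\epsilon\sup_z\mathbb E\psi(z),\qquad \mathbb E[\psi]\le C_\epsilon\sup_z\big(\mathbb E\psi(z)^2\big)^{1/2}.$$

We use (15), together with $\sqrt{2(m+1)}\le m+1$ and $2\sqrt m\le m+1$. The first two terms of (21) have expectations at most $8(m+1)C_\epsilon$ and $13(m+1)C_\epsilon$. By (22), the third has expectation at most

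$$\sqrt2\,\pi\big(2\sqrt{2\pi}+\sqrt2\big)m(m+1)C_\epsilon\le29m(m+1)C_\epsilon.$$

The sum is at most $30(m+1)^2C_\epsilon$. □

Inequality (12) holds for all polynomials at once, so $p$ may be chosen after $H$ has been seen. In particular, it gives an a posteriori test for the ordinary GMRES polynomial of $u$: evaluate that polynomial on $\Sigma_\epsilon$. By Markov's inequality, $\gamma_\epsilon\le30(m+1)^2C_\epsilon\|W\|_F/\eta$ with probability at least $1-\eta$. If nothing else is known about $A$, the disk $|z|<\|A\|+\epsilon$ is admissible and gives $C_\epsilon=1+\|A\|/\epsilon$.

We can now prove the main result.

THEOREM 3.5. *For every nonsingular $A$, every $W\ne0$, and every admissible $\Omega$, the polynomial $p_\epsilon$ of §3.1 satisfies*

$$\mathbb E\|p_\epsilon(A)W\|_F\le60(m+1)^2C_\epsilon^2\,\delta_{m,\epsilon}\,\|W\|_F. \tag{23}$$

*For one iteration of* PS-MHGMRES, *with any residuals $r_1,\ldots,r_s$ and any unit seed $v_1$ in line 1, there is a random variable $\Theta$ satisfying* (4) *such that*

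$$\|r_j^+\|\le\Theta\,\min\Big\{\|r_j\|,\ \Big[\|(I-P_{m+1})r_j\|^2+|\alpha_{j,0}|^2C_\epsilon^2\delta_{m,\epsilon}^2\Big]^{1/2}\Big\},\qquad j=1,\ldots,s.$$

*Proof.* If $\deg\mu_W\le m$, then $p_\epsilon(A)W=0$ almost surely. Otherwise let $q$ attain $\delta_{m,\epsilon}$. Since $\Sigma_\epsilon\subseteq\overline\Omega$, (6) gives

$$N_\epsilon(p_\epsilon)\le N_\epsilon(q)\le(C_\epsilon+1)\delta_{m,\epsilon}\le2C_\epsilon\delta_{m,\epsilon}. \tag{24}$$

This bound is not random, so Theorem 3.4 proves (23).

For the iteration, take $W$ from line 2 and set $\Theta=\min\{1,\|p_\epsilon(A)W\|_F\}$, with $\Theta=0$ if every $\tilde r_j$ vanishes. The columns of $W$ have unit length, so lines 6 and 7 give $\|r_j^+\|\le\Theta\|\tilde r_j\|$. Also $\|W\|_F\le\sqrt s$, so (23) implies (4). Lemma 3.1 completes the proof. □

COROLLARY 3.6. *Let $\theta=60(m+1)^2\sqrt s\,C_\epsilon^2\delta_{m,\epsilon}$. If the initial residuals $r_j^{(0)}$ are nonzero, then after $i$ iterations with independent Gaussian vectors,*

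$$\mathbb E\max_j\frac{\|r_j^{(i)}\|}{\|r_j^{(0)}\|}\le\theta^i.$$

*Proof.* Apply Theorem 3.5 conditionally on the preceding iterations. □

For the field of values, the loss relative to the standard GMRES bound is only a power of $m$.

COROLLARY 3.7. *Let the field of values $\mathcal F$ of $A$ have diameter $\ell>0$, and take $\epsilon=\ell/(8m^2)$. Then*

$$\mathbb E\|p_\epsilon(A)W\|_F\le620(m+1)^4\,\|W\|_F\min_{q\in\Pi_m,\ q(0)=1}\|q\|_{\mathcal F}.$$

*Proof.* We may assume $\deg\mu_W>m$. The open $\epsilon$-neighborhood $\Omega$ of $\mathcal F$ is admissible, since $\|(zI-A)^{-1}\|\le1/\operatorname{dist}(z,\mathcal F)$. Its perimeter is at most $\pi\ell+2\pi\epsilon$, so $C_\epsilon\le4m^2+1$.

Each $z\in\overline\Omega$ is within $\epsilon$ of an endpoint of a segment in $\mathcal F$ of length at least $\ell/2$. An affine map of that segment onto $[-1,1]$ takes $z$ to a point $x$ with

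$$\tfrac12(|x-1|+|x+1|)\le1+\frac1{2m^2}\le\cosh\frac1m.$$

Bernstein's bound for polynomials on ellipses gives $\|q\|_{\overline\Omega}\le e\|q\|_{\mathcal F}$ for $q\in\Pi_m$. Crouzeix and Palencia [2] proved that $\|q(A)\|\le(1+\sqrt2)\|q\|_{\mathcal F}$. Hence $N_\epsilon(q)\le(1+\sqrt2+e)\|q\|_{\mathcal F}$, and Theorem 3.4 gives the result. □

The recent proof of Crouzeix's conjecture [10] replaces $1+\sqrt2$ by $2$, which affects only the numerical constant.

**3.3. Seed and parameter selection.** Smith [15] proposed using a linear combination of the residuals as the seed. MHGMRES uses the largest residual instead [14, §3.3]. That rule is harmless in line 1, but Theorem 3.4 fails if it is used to choose $u$. To see this, take $A=\operatorname{diag}(A_1,\lambda)$, let the largest residual lie in the first block, and let another residual be $e_n$. Then $N_\epsilon(p)$ does not depend on $\lambda$, and $C_\epsilon$ stays bounded as $\lambda\to\infty$. Yet $\|p(A)e_n\|\to\infty$ for every nonconstant $p$.

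Two other choices of $W$ require only one Arnoldi run in all. With $W=R=[r_1,\ldots,r_s]$, the Richardson phase can be applied directly to $R$. By (23),

$$\mathbb E\|p_\epsilon(A)R\|_F\le60(m+1)^2C_\epsilon^2\delta_{m,\epsilon}\|R\|_F,$$

with no explicit dependence on $n$ or $s$. With $W=I$,

$$\mathbb E\|p_\epsilon(A)\|\le60(m+1)^2\sqrt n\,C_\epsilon^2\delta_{m,\epsilon}. \tag{25}$$

In this case $u$ may also serve as the seed of the GMRES phase, and (3)–(4) hold with $n$ in place of $s$. The polynomial can be stored as at most $m$ numbers and applied to right-hand sides that arrive later.

The level $\epsilon$ can be selected with one more Arnoldi run. Assume $\deg\mu_W>m$, since otherwise there is nothing to select. From the same $H$, compute $p_l=p_{\epsilon_l}$ for $\epsilon_l=2^{-l}\epsilon_0$, $l=1,\ldots,k$. Draw an independent Gaussian vector $g'$, and let $\hat p$ be the candidate minimizing $\|p_l(A)Wg'\|$.

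PROPOSITION 3.8. *For every $\epsilon\in[\epsilon_k,\epsilon_0]$, the polynomial $\hat p$ satisfies* (23) *with the right side multiplied by $6k^{2/3}$.*

*Proof.* Choose $i$ with $\epsilon/2\le\epsilon_i\le\epsilon$. A set admissible for $\epsilon$ is admissible for $\epsilon_i$, with constant at most $2C_\epsilon$, and $N_{\epsilon_i}\le N_\epsilon$. By Theorem 3.4 and (24), $p_i$ satisfies (23) with an extra factor $2$.

Condition on $g$ and put $\xi_l=\|p_l(A)Wg'\|/\|p_l(A)W\|_F$. Then

$$\|\hat p(A)W\|_F\le\|p_i(A)W\|_F\,\xi_i\max_l\xi_l^{-1}.$$

Each $\xi_l^2$ is a convex combination of exponential variables of mean one. Jensen's inequality gives $\mathbb E\xi_l^3\le3/2$ and $\mathbb E\xi_l^{-3/2}\le4$. By Hölder's inequality,

$$\mathbb E\big[\xi_i\max_l\xi_l^{-1}\big]\le(3/2)^{1/3}(4k)^{2/3}<3k^{2/3}.\qquad\square$$

## 4. Complexity considerations.

One iteration of MHGMRES uses $s(m+1)+m$ products with $A$ [14, Table 4]. Table 1 adds $m$ products with complex vectors and $O(nm^2+ns)$ operations on vectors of length $n$. The second Arnoldi basis can overwrite the first, so the storage for long vectors remains $O(n(m+s))$. No product with $A^*$ is needed.

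The computation of $p_\epsilon$ is a convex problem in $m$ complex unknowns that involves only $H$. It can be made finite at the cost of a constant factor. Let $\mathcal Z$ consist of the points of a square grid of spacing $\epsilon/4$ at which $\sigma(z)\le\epsilon/2$. They all lie in the disk $|z|\le\|H\|+\epsilon/2$. Let $M_z(p)$ be the root mean square of $|p|$ at $m+1$ equally spaced points on the circle of radius $\epsilon/2$ about $z$. Put

$$\widehat N(p)=\|p(A)u\|+\max_{z\in\mathcal Z}M_z(p),$$

where an empty maximum is zero. Minimizing $\widehat N$ subject to $p(0)=1$ is a second-order cone program.

PROPOSITION 4.1. *The set $\mathcal Z$ has at most $16\pi C_\epsilon^2$ points. If $p_\epsilon$ is replaced by the minimizer of $\widehat N$, then Theorem 3.5 holds with $60$ replaced by $300$.*

*Proof.* The function $\sigma$ has Lipschitz constant one. So the disks of radius $\epsilon/2$ about the points of $\mathcal Z$ lie in $\Sigma_\epsilon$, and those of radius $\epsilon/4$ cover $\Sigma_{\epsilon/4}$. The grid squares centered at these points have disjoint interiors and lie in $\overline\Omega$. The count follows from (6).

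If $p(z+\epsilon\zeta/2)=\sum_{l=0}^m a_l\zeta^l$, then $M_z(p)^2=\sum_l|a_l|^2$. Hence $|p|\le(2/\sqrt3)M_z(p)$ on the disk of radius $\epsilon/4$ about $z$, and

$$\tfrac{\sqrt3}{2}N_{\epsilon/4}\le\widehat N\le N_\epsilon.$$

Apply Theorem 3.4 at level $\epsilon/4$ with the same $\Omega$, and then (24). The total loss is $8/\sqrt3<5$. □

This program can be large when $C_\epsilon$ is large. We make no claim about running times relative to other methods.

## 5. Examples.

The first example shows that randomizing the seed while keeping the GMRES polynomial is not enough. It also shows that a definite symmetric part does not ensure $\|p(A)\|<1$ for that polynomial, contrary to what the comment after [14, Cor. 3.3] suggests.

**Failure of the GMRES polynomial.** For $m\ge3$, put $k=m-2$ and $\mu=8^{-k}$. Let $J$ be the cyclic shift of order $k$, and let

$$A=\operatorname{diag}\left(\begin{bmatrix}17&1&0\\0&17&\mu\\0&0&17\end{bmatrix},\ I+\tfrac14J\right).$$

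This real matrix has order $m+1$ and norm at most $18$. The eigenvalues of its symmetric part are at least $3/4$.

PROPOSITION 5.1. *Let the seed be a real or complex standard Gaussian vector $g$, and let $p$ be its $m$th GMRES polynomial. For every $\eta>0$ there is $c>0$ such that, for all large $m$, with probability at least $1-\eta$, one iteration of* MHGMRES *with this seed takes the residual $e_2$ to a vector of norm at least $c\,2^m$. In particular, $\|p(A)\|\ge c\,2^m$ on this event. For complex $g$ and $\epsilon=1/4$, the same Arnoldi run gives*

$$\mathbb E\|p_\epsilon(A)\|\le3000(m+1)^{5/2}\,2^{-\lfloor m/3\rfloor}.$$

*Proof.* The union $\Omega$ of the disks $|z-1|<1/2$ and $|z-17|<5/4$ is admissible for $\epsilon=1/4$, with $C_\epsilon=7$. The polynomial $(1-z)(1-z/17)^2$ has modulus at most $1/2$ on $\overline\Omega$. So $\delta_{m,\epsilon}\le2^{-\lfloor m/3\rfloor}$, and (25) proves the last assertion.

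Almost surely $\phi\mapsto\phi(A)g$ is a bijection from $\Pi_m$ to $\mathbb C^{m+1}$. Define $y$ by $y^*\phi(A)g=\phi(0)$ for all $\phi\in\Pi_m$. Then $y$ spans the orthogonal complement of $AK_m(A,g)$. The seed residual is $r=p(A)g=y/\|y\|^2$, and the iteration takes $e_2$ to

$$\bar y_2\,p(A)y/\|y\|^2. \tag{26}$$

Let $\lambda_1,\ldots,\lambda_k$ be the zeros of $\vartheta(z)=(z-1)^k-4^{-k}$, which are the eigenvalues of the second block. Write $\phi_0,\phi_1,\phi_2$ for the first three Taylor coefficients of $\phi$ at $17$. The residues of $\phi(z)/(z(z-17)^3\vartheta(z))$ sum to zero, so

$$\phi(0)=c_0\phi_0+c_1\phi_1+c_2\phi_2+\sum_ld_l\phi(\lambda_l).$$

Here $c_2,c_1,c_0$ are, in that order, the first three Taylor coefficients of $17^3\vartheta(0)/(z\vartheta(z))$ at $17$, and $d_l=17^3\vartheta(0)/(\lambda_l(\lambda_l-17)^3\vartheta'(\lambda_l))$. Thus

$$|c_2|\asymp16^{-k},\qquad |c_0|+|c_1|=O(k^216^{-k}),\qquad |d_l|=O(4^k/k).$$

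Let $\xi_l$ be the coordinates of the second block of $g$ in the unitary Fourier basis. Comparing coefficients, the corresponding coordinates of $y$ have moduli $|d_l/\xi_l|$, and

$$\mu g_3\bar y_1=c_2,\qquad g_2\bar y_1+\mu g_3\bar y_2=c_1,\qquad g_1\bar y_1+g_2\bar y_2+g_3\bar y_3=c_0.$$

All but at most two of the $\xi_l$ are complex Gaussian, with $\mathbb E|\xi_l|^{-1}=\sqrt\pi$, and the others are real standard Gaussian. By Markov's inequality there is $M=M(\eta)$ such that, with probability at least $1-\eta$, the numbers $|g_1|,|g_2|,|g_3|$ lie in $[1/M,M]$ and $\sum_l|\xi_l|^{-1}\le Mk$. We work on this event, with constants depending on $M$. As $k\to\infty$,

$$y_1=O(2^{-k}),\qquad |y_2|\asymp4^k,\qquad y_3=-y_2\bar g_2/\bar g_3+o(1),\qquad \|y\|\asymp4^k.$$

Therefore

$$\Delta:=y_2g_3-y_3g_2=y_2\,\frac{|g_2|^2+|g_3|^2}{\bar g_3}+o(1)$$

satisfies $|\Delta|\asymp4^k$.

Let $p_0=p(17)$ and $p_1=p'(17)$. From $r_3=p_0g_3$ and $r_2=p_0g_2+\mu p_1g_3$ we obtain

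$$p_0=O(4^{-k}),\qquad |p_1|=\frac{|\Delta|}{\mu|g_3|^2\|y\|^2}\asymp2^k.$$

The first three entries of $y-(y_3/g_3)g$ are $O(4^k)$, $\Delta/g_3$, and $0$. Also $(y_3/g_3)r=O(1)$. The first entry of $p(A)y$ is therefore $p_1\Delta/g_3+O(1)$, whose modulus is of order $8^k$. The norm of (26) is at least a constant times $4^k8^k/16^k=2^k$. □

**Sharpness of the pseudospectral constant.** The second example shows that $C_\epsilon$ cannot be replaced in Theorem 3.4 by any function of $C_\epsilon$ of smaller order.

PROPOSITION 5.2. *For $m=2$ and $W=I_3$, there are matrices and admissible sets with arbitrarily large $C_\epsilon$ for which $\mathbb E\gamma_\epsilon\ge C_\epsilon/28$.*

*Proof.* Let $t\ge1$, $A=3I+te_1e_2^T+e_2e_3^T$, and $\epsilon=1/t$. For $|z-3|\ge2$, the resolvent norm is at most $1/2+t/4+t/8<t$. So the disk $|z-3|<2$ is admissible, with $C_\epsilon=2t$.

Take $p(z)=g_3(z-3)-g_2(z-3)^2$. Then $p(A)g=g_3^2e_2$ and $\|p(A)\|_F\ge t|g_3|$. On the event $|g_2|\le|g_3|$, which has probability $1/2$,

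$$N_\epsilon(p)\le|g_3|+2|g_3|+4|g_2|\le7|g_3|.$$

Hence $\mathbb E\gamma_\epsilon\ge t/14$. □

## 6. Conclusions.

One Arnoldi run from a complex Gaussian seed yields a polynomial with an a priori pseudospectral bound, in expectation, for all right-hand sides. Used in the Richardson phase of MHGMRES, it multiplies the whole bound (2), including the distance from the seed subspace, by the factor in (4).

The dependence on $C_\epsilon$ is optimal in Theorem 3.4. We do not know whether another choice of polynomial can reduce $C_\epsilon^2$ to $C_\epsilon$ in (23), or whether the power of $m$ can be lowered. Real Gaussian coefficients and finite precision arithmetic also remain to be analyzed.
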